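\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Optimal Communication for Federated ROC AUC on Well-Behaved Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cormode and Markov estimate ROC AUC from a securely aggregated histogram with $B$ buckets, with error $O(1/B^2)$ when the score densities are Lipschitz between spikes. We determine how far any secure aggregation protocol can improve on this. Fix the Lipschitz and spike parameters, let clients draw their scores independently from possibly different distributions, and let the numbers of clients and of score values be large enough polynomials in $1/\alpha$. In one round, error $\alpha$ costs $\Theta(\alpha^{-1/2}\log\frac1\alpha)$ bits per client, so error $1/B^2$ from $B$ counters is optimal up to a constant factor. With any fixed larger number of rounds, or without spikes, it costs $\Theta(\alpha^{-2/7}\log\frac1\alpha)$ bits, so $B$ counters give error $B^{-7/2}$. For smaller populations we find the optimal error up to polylogarithmic factors. With $M$ clients, $\Theta(\log M)$-bit scores and distributed differential privacy at fixed $\epsilon$, error $\tO(1/M)$ can cost $\tilde\Theta(M)$ bits per client in one round, but only $\tilde\Theta(M^{2/7})$ in two.
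\end{abstract}

\section{Introduction}
A deployed classifier often has to be evaluated on examples that stay on client devices. Secure aggregation lets a server learn the sum of the clients' messages and nothing else. Every client must then send a message as long as the whole summary, so the size of the summary is a main cost of evaluation.

\citet{CM} use a score histogram as the summary. With $B$ buckets they bound the error by $O(1/B)$ for precision, recall and accuracy. For ROC AUC they give the bound $O(1/B^2)$ on \emph{well-behaved} score distributions, which are Lipschitz except at heavy atoms called spikes. We ask what the best summary of the same size can achieve on these distributions.

\para{Our contributions} are matching upper and lower bounds, under the assumptions listed in Section~\ref{sec:summary}. In one round the exponent $2$ is optimal, and one spike at an unknown location suffices to force it. If there are no spikes, or a first round is used to locate them, the optimal exponent is $7/2$. The protocol that attains it adds three numbers per class to each bucket. The lower bounds allow arbitrary randomized encodings into arbitrary finite abelian groups. For a fixed number of rounds and polynomially many heterogeneous clients, we also show that the logarithmic length of a counter cannot be saved. This gives the cost in bits up to a constant factor.

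\para{Earlier work} on well-behaved scores includes \citet{XC}, who recover ROC and precision-recall curves from $Q$ quantiles with an error term $O(1/Q)$. \citet{Bell} and \citet{Ghazi} study AUC under local privacy, and \citet{Chen} study the communication cost of securely aggregated histograms. The closest result is due to \citet{Gopalan}. They show that two parties holding \emph{arbitrary} distributions need $\tilde\Theta(\alpha^{-2/3})$ bits to estimate the probability that one's sample exceeds the other's. That rate does not account for smooth distributions, spikes or the restriction to sums.

\para{The techniques} draw on several sources. Sketching Haar coefficients is standard \citep{CGS}. Our AUC estimator combines the Fourier expansion used for L\'evy area \citep{KPW}, random Fourier features \citep{RR}, and the square-root gain of randomized quadrature \citep{Bakhvalov}. Our sampling term parallels the lower bound of \citet{Dickinson} for L\'evy area. \citet{Ghazi} use a simulated point mass to turn a one-round protocol for a pairwise statistic into one for linear queries, and we do the same. Lemma~\ref{lem:hide}(ii) is a form of the gap-Hamming bound \citep{CR}, and its proof is related to those of \citet{Vidick} and \citet{Sherstov}. Logarithmic factors like ours are known in streaming \citep{BGW,BZ}. We obtain ours from a transportation argument for sums in groups (Lemma~\ref{lem:sum}).

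\para{The rest of the paper} sets up the model in Section~\ref{sec:model}, treats one round in Section~\ref{sec:one} and more rounds in Section~\ref{sec:two}, and finds the cost in bits in Section~\ref{sec:bits}. Constructions are in Appendix~\ref{app:con} and proofs are in Appendix~\ref{app:proofs}.

\section{Model, Notation and Assumptions}\label{sec:model}
\subsection{Scores and evaluation metrics}
Scores have $h$ bits, and we identify them with the integers $0,\dots,2^h-1$. Each of $M$ clients holds one example. The labels are fixed, with $P\ge M/4$ positives and $N\ge M/4$ negatives. The scores are independent, and each client may have its own distribution. An \emph{input} consists of the labels and these distributions. It is \emph{homogeneous} if all clients of a class have the same distribution. Let $p$ and $n$ be the average distributions of the two classes, and let $\hat p$ and $\hat n$ be their empirical distributions.

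\begin{definition}\label{def:wb}
Let $0<\phi<1$ and $\ell>0$. A score $s$ is a \emph{spike} if $\max\{p(s),n(s)\}>\phi$. An input is \emph{well-behaved} if
\[
|p(s+1)-p(s)|\le \ell4^{-h}\quad\text{and}\quad |n(s+1)-n(s)|\le \ell4^{-h}
\]
whenever neither $s$ nor $s+1$ is a spike. It is \emph{smooth} if these inequalities hold for every $s$.
\end{definition}
Thus the densities $2^hp$ and $2^hn$ on $[0,1]$ are $\ell$-Lipschitz between spikes. Cormode and Markov state their condition for mass functions, which they then integrate as densities. We adopt the density normalization.

Write $\AUC(p,n)=\sum_{s>s'}p(s)n(s')$. As in their paper, the target is the empirical value $\AUC(\hat p,\hat n)$. The \emph{error} of a protocol is its expected absolute error, maximized over the inputs under discussion. With $\|p-p'\|_K=\max_t|p(s>t)-p'(s>t)|$, we have
\begin{equation}\label{eq:lip}
|\AUC(p,n)-\AUC(p',n')|\le\|p-p'\|_K+\|n-n'\|_K .
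\end{equation}
Constants may depend on $\ell$. The notation $\tO,\tilde\Theta$ hides powers of $\Lambda=h+\log M$. In upper bounds, $B$ is a power of two.

\subsection{Aggregation and privacy models}
A protocol fixes finite abelian groups $G_1,\dots,G_r$, one per round. In round $t$ each client sends an element of $G_t$. It may depend on the client's identity and example, on public and private coins, and on the earlier sums. The server learns the sum of these elements. The \emph{cost} is $\sum_t\log_2|G_t|$ bits per client. Broadcasts are free.

In the \emph{DistDP} model the sequence of sums must also be $\epsilon$-differentially private with respect to one client's example. Clients can jointly add discrete Laplace noise to a sum by using P\'olya shares \citep{Balle}.

\subsection{Hiding a vector}
All our lower bounds rest on the following notion.

\begin{definition}
A random variable $T$ \emph{hides} a random vector $a\in\mathbb R^d$ if $(a,T)$ can be coupled with a vector $Z$ that is independent of $T$, has identity covariance, and satisfies $\E\|a-Z\|^2\le d/16$.
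\end{definition}

\begin{lemma}\label{lem:hide}
Let $a\in[-R,R]^d$ be hidden by $T$, and consider estimators that depend only on $T$ and independent coins.

(i) Any estimators $\hat a_j$ satisfy $\sum_j\E|\hat a_j-a_j|\ge d/(12R)$.

(ii) Let $b\in[-R,R]^d$ also be hidden by $T$, and be independent of $a$ given $T$. Suppose that negating any coordinate of $a$ preserves the law of $(a,b)$. Let $U=u(a)+v(b)+\sum_jw_ja_jb_j$, where $u,v$ are arbitrary functions and $w\le|w_j|\le\kappa w$. Then any estimator satisfies $\E|\hat U-U|\ge c\,w\sqrt d$, where $c>0$ depends only on $R$ and $\kappa$.
\end{lemma}

\subsection{Summary of results}\label{sec:summary}
\begin{table}[h]
\centering
\caption{Optimal rates for ROC AUC under secure aggregation.}\label{tab}
\smallskip
\begin{tabular}{l|c|c}
Inputs and rounds & Cost of error $\alpha$ & Error at cost $B$\\ \hline
Well-behaved, one round & $\alpha^{-1/2}\log(1/\alpha)$ & $B^{-2}+1/\sqrt{BM}$\\
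Well-behaved, two or more rounds & $\alpha^{-2/7}\log(1/\alpha)$ & $B^{-7/2}+1/(M\sqrt B)$\\
Smooth, one or more rounds & $\alpha^{-2/7}\log(1/\alpha)$ & $B^{-7/2}+1/(M\sqrt B)$
\end{tabular}
\end{table}
The middle column of Table~\ref{tab} is tight up to constants. It assumes that $\phi$ and the number of rounds are fixed, and that $M\ge\alpha^{-3}$ and $2^h\ge\alpha^{-1}$ are polynomial in $1/\alpha$. The last column holds for $1/\phi\le B\le c\min\{M,2^h\}$, up to powers of $\Lambda$ in the cost and the error. Its lower bounds use homogeneous inputs and, in the last two rows, allow any number of rounds.

\section{Federated Evaluation in One Round}\label{sec:one}
The analysis of Cormode and Markov gives each spike a bucket of its own. In one round the clients do not know where the spikes are. However, only a few Haar coefficients at each scale involve a spike, and the others are small. A sketch can exploit this.

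\begin{thm}\label{thm:oneup}
Let $1/\phi\le B\le\min\{M,2^h\}$. There is a one-round protocol of cost $\tO(B)$ that, on well-behaved inputs, returns distributions $\tilde p,\tilde n$ with
\[
\E\big[\|\tilde p-\hat p\|_K+\|\tilde n-\hat n\|_K\big]=O\big(B^{-2}+h/\sqrt{BM}\big).
\]
\end{thm}
By \eqref{eq:lip} the same bound holds for AUC. It also holds for recall and accuracy at all thresholds, and for precision wherever a constant fraction of the examples lies above the threshold. For these three metrics it replaces the earlier $1/B$. The next theorem shows that both terms are needed.

\begin{thm}\label{thm:onelow}
There is $c>0$ such that, for $1\le B\le c\min\{M,2^h\}$, a protocol of cost at most $B$ has error $\Omega(B^{-2}+1/\sqrt{BM})$ in each of these cases:
\begin{itemize}\itemsep0pt
\item[(a)] for recall at a threshold supplied after the last round, on homogeneous smooth inputs;
\item[(b)] for AUC on homogeneous well-behaved inputs, if the protocol has one round.
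\end{itemize}
\end{thm}
Case (b) holds because, when all negatives share one score, the AUC is the recall at that score.

\section{Federated Estimation of ROC AUC in Two or More Rounds}\label{sec:two}
\subsection{An improved estimator via random frequencies}\label{sec:est}
Partition the scores into intervals (buckets). In a bucket $I$ with $m\ge2$ points, number the points $0,\dots,m-1$ and put $\omega=e^{2\pi i/m}$. Then
\begin{equation}\label{eq:saw}
\mathbb I[x>z]=\frac{x-z}{m}+\frac{(z-x)\bmod m}{m}=\frac{x-z}m+\sum_{f=0}^{m-1}c_f\,\omega^{f(x-z)},
\end{equation}
where $c_0=\frac{m-1}{2m}$ and $c_f=\frac1{m(\omega^f-1)}$ for $f\neq0$. Let $\|f\|=\min\{f,m-f\}$. Independently for each bucket, the server draws one frequency $f\ne0$ with probability $\pi_f$ proportional to $\|f\|^{-2}+(h\|f\|)^{-1}$.

A client at position $x$ of bucket $I$ contributes $(1,x/m,\omega^{fx})$ to the entry for its bucket and class. After normalizing, the server has $\hat p(I)$, $\hat p_I^{\,\rm lin}=\sum_x\hat p(x)x/m$ and $\hat p_{I,f}=\sum_x\hat p(x)\omega^{fx}$, and the same for $\hat n$. It outputs the following, clipped to $[0,1]$:
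\begin{equation}\label{eq:est}
\sum_{I>J}\hat p(I)\hat n(J)+\sum_{I:\,|I|\ge2}\Big(\hat p_I^{\,\rm lin}\hat n(I)-\hat p(I)\hat n_I^{\rm lin}+c_0\,\hat p(I)\hat n(I)+\frac{\operatorname{Re}\big(c_f\,\hat p_{I,f}\overline{\hat n_{I,f}}\big)}{\pi_f}\Big).
\end{equation}
By \eqref{eq:saw}, this expression is unbiased for the empirical AUC of every data set.

\begin{thm}\label{thm:twoup}
Let $B\le\min\{M,2^h\}$.
\begin{itemize}\itemsep0pt
\item[(a)] On smooth inputs, one round of cost $O(B\log M)$ gives AUC error $O(B^{-7/2})+\tO\big(1/(M\sqrt B)\big)$.
\item[(b)] On well-behaved inputs, if $1/\phi\le B_0\le B$, two rounds of cost $\tO(B_0)+O(B\log M)$ give AUC error $O(B^{-7/2})+\tO\big(\sqrt B/(B_0M)\big)$.
\end{itemize}
\end{thm}
Taking $B_0=B$ gives the entry in Table~\ref{tab}. To see where the exponent comes from, ignore sampling. In a bucket of width $1/B$, each class differs from a flat density by mass $O(B^{-2})$. The only term not computed exactly is a product of two such deviations. The $B$ resulting errors are independent and centered, so they add up to $\sqrt B\cdot B^{-4}$.

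\subsection{A lower bound for any number of rounds}
\begin{thm}\label{thm:twolow}
There is $c>0$ such that, for $1\le B\le c\min\{M,2^h\}$, every protocol of cost at most $B$ has AUC error $\Omega\big(B^{-7/2}+1/(M\sqrt B)\big)$ on homogeneous smooth inputs.
\end{thm}
Hence further rounds can gain only powers of $\Lambda$ once $B\ge1/\phi$.

\subsection{Noise addition for DistDP}
\begin{thm}\label{thm:dp}
Let $1/M\le\epsilon\le1$. The protocols of Theorems~\ref{thm:oneup} and~\ref{thm:twoup} can be made $\epsilon$-DistDP at cost $\tO(B)$ with additional error $\tO(1/(\epsilon M))$. For Theorem~\ref{thm:twoup} we require $B\le\epsilon M/\Lambda^{C}$ for a suitable constant $C$.

In particular, fix $\epsilon$ and $\phi$, and let $\log_2M\le h=O(\log M)$. On well-behaved inputs, AUC error $\tO(1/M)$ under DistDP costs $\tilde\Theta(M)$ in one round and $\tilde\Theta(M^{2/7})$ in two or more.
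\end{thm}
The DistDP bound of Cormode and Markov has a bucketing term $O(1/(BM))$, which would make a constant number of buckets sufficient at fixed $\epsilon$. Under Definition~\ref{def:wb} no such bound is possible. An equi-depth histogram can be found by binary search at cost $\tO(B)$, so Theorem~\ref{thm:twolow} applies to every estimator based on it.

\section{The Cost in Bits}\label{sec:bits}
The protocols above use counters of logarithmic length, whereas Theorems~\ref{thm:onelow} and~\ref{thm:twolow} charge only a constant number of bits per bucket. Their proofs treat each class as a single party. To close the gap we use the fact that the server sees a sum of many independent messages.

\begin{lemma}\label{lem:sum}
Let $K\ge2$ and $L\ge1$. Let $(\xi_i,\psi_i)$, $i\le K^L$, be independent pairs, where $\xi_i$ is a standard Gaussian vector in $\mathbb R^d$ and $\psi_i$ lies in a finite abelian group $G$. Put $\theta=K^{-L/2}\sum_i\xi_i$ and $S=\sum_i\psi_i$. There is a coupling with a standard Gaussian vector $Z$, independent of $S$, such that
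\[
\E\|\theta-Z\|^2\le\frac{4\ln|G|}{L}+\frac{4d}{K}.
\]
\end{lemma}
A single sender could describe $\theta$ to constant accuracy per coordinate in $O(d)$ bits. By the lemma, a sum needs $\Omega(dL)$ bits.

\begin{thm}\label{thm:bits}
Fix $\phi$, $\ell$, $A\ge3$ and the number of rounds $r$. Let $\alpha$ be small enough, with $\alpha^{-3}\le M\le\alpha^{-A}$ and $\alpha^{-1}\le2^h\le\alpha^{-A}$. Over inputs that need not be homogeneous, the least cost of AUC error at most $\alpha$ is
\begin{itemize}\itemsep0pt
\item[(a)] $\Theta(\alpha^{-1/2}\log\frac1\alpha)$ for well-behaved inputs and $r=1$;
\item[(b)] $\Theta(\alpha^{-2/7}\log\frac1\alpha)$ for well-behaved inputs and $r\ge2$, and for smooth inputs and $r\ge1$.
\end{itemize}
\end{thm}

\section{Concluding Remarks}
For large populations with well-behaved scores, AUC error $1/B^2$ is the best that $B$ counters can give in one round. Spikes are the reason. Once they have been located, the optimal error is $B^{-7/2}$.

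Some gaps remain. The logarithmic factor in Theorem~\ref{thm:bits} is proved necessary only for heterogeneous clients and a fixed number of rounds. The terms that depend on $M$ are determined only up to powers of $\Lambda$. We have not tested \eqref{eq:est} experimentally, although it is a small change to an existing histogram protocol.

\appendix
\section{Constructions and standard tools}\label{app:con}
\subsection{Sketches}
Each protocol counts $P$ and $N$ and keeps separate counters for the two classes, with a modulus large enough to avoid overflow. Given estimates of all tail masses $\hat p(s>t)$, the server takes the distribution whose tail masses are closest in maximum norm. This at most doubles the error.

\begin{fact}[Dyadic Count-Min; \citealp{CMu}]\label{fact:cm}
On any data, one round of cost $\tO(B_0)$ gives distributions within $1/(16B_0)$ of $\hat p$ and $\hat n$ in $\|\cdot\|_K$, with probability at least $1-M^{-3}$. Each client adds $1$ to $\tO(1)$ counters, and each tail estimate is a sum of at most $h$ minima of counters.
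\end{fact}

\para{CountSketch} \citep{CCF}. A row of width $W$ hashes the coordinates of a vector into $W$ counters with random signs. A coordinate is estimated by its sign times its counter. Set aside any $k$ coordinates, and let $\sigma$ be the Euclidean norm of the rest. A given coordinate collides with one of those $k$ with probability at most $k/W$. The rest contribute an error with second moment at most $\sigma^2/W$. So the median of $2\rho-1$ independent rows satisfies
\begin{equation}\label{eq:cs}
\Pr\big[\text{error}>x\sigma/\sqrt W\big]\le(4k/W+4/x^2)^\rho\qquad(x>0).
\end{equation}

\para{Concentration.} Define $p_{I,f}$ like $\hat p_{I,f}$, with $p$ in place of $\hat p$. There are at most $8^h$ pairs of an interval $I$ and a frequency $0\le f<|I|$. By Bernstein's inequality, with probability at least $1-M^{-3}$ all of them satisfy
\begin{equation}\label{eq:conc}
|\hat p_{I,f}-p_{I,f}|=O\big(\sqrt{p(I)\Lambda/M}+\Lambda/M\big),
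\end{equation}
and the same holds for $n$. Events of probability $O(M^{-3})$ do not affect any of our bounds.

\subsection{Transportation inequalities}
Entropy and divergence are measured in nats.
\begin{fact}[\citealp{Marton,Talagrand}]\label{fact:tr}
(a) Any law $\nu$ on $\{\pm1\}^d$ can be coupled with the uniform law $\mu$ at expected Hamming distance at most $\sqrt{d\KL(\nu\|\mu)/2}$.
(b) Any law $\nu$ on $\mathbb R^d$ can be coupled with the standard Gaussian law $\mu$ at expected squared distance at most $2\KL(\nu\|\mu)$.
\end{fact}
Let $a$ be uniform on $\{\pm1\}^d$ and let $T$ take at most $2^{2B}$ values. Applying (a) given each value of $T$, and then Jensen's inequality, gives a uniform $Z$ independent of $T$ with $\E\|a-Z\|^2\le4\sqrt{d\,I(a;T)/2}\le4\sqrt{dB}$. Therefore
\begin{equation}\label{eq:short}
T\text{ hides }a\text{ whenever }B\le d/4096 .
\end{equation}

\subsection{Hard inputs}\label{app:hard}
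Take $P=\lceil M/2\rceil$, and let $d$ be a power of two with $\ell\le d\le\min\{M/2,2^h/4\}$. Split the scores into $d$ equal blocks, and each block into consecutive quarters $Q_1,\dots,Q_4$ of $q=2^h/(4d)$ points. The \emph{tent} on a quarter is the function $\ell4^{-h}\min\{x+1,q-x\}$, $0\le x<q$. It has mass $\gamma=\Theta(d^{-2})$ and height at most $2^{-h}\ell/(4d)$.

For $a,b\in\mathbb R^d$, define $p_a$ and $n_b$ by modifying the uniform distribution in every block $j$. For $p_a$, add $a_j$ tents on $Q_3$ and subtract $a_j$ tents on $Q_1$. For $n_b$, add $b_j$ tents on $Q_2$ and subtract $b_j$ tents on $Q_4$. These are distributions if all coefficients are at most $4d/\ell$ in absolute value, and they are smooth if all are at most $1$.

Let $z_j$ be a point of $Q_2$ in block $j$. The modification of each block has total mass zero. Among the pairs in $\{Q_1,Q_3\}\times\{Q_2,Q_4\}$, only $(Q_3,Q_2)$ ranks the positive higher. Hence, for some functions $u$ and $v$,
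\begin{equation}\label{eq:pop}
p_a(s>z_j)=p_0(s>z_j)+\gamma a_j,\qquad \AUC(p_a,n_b)=u(a)+v(b)+\gamma^2\sum_ja_jb_j .
\end{equation}

\para{The flipped sample.} To get exact identities for the empirical metrics we use a symmetry. Draw uniform sign vectors $a^0,b^0$, and draw a data set $D_0$ with i.i.d.\ positives from $p_{a^0}$ and i.i.d.\ negatives from $n_{b^0}$. Draw fresh uniform sign vectors $a,b$. Form $D$ from $D_0$ as follows. If $a_j=-1$, exchange the positives of $Q_1$ and $Q_3$ in block $j$ by translation. If $b_j=-1$, do the same for the negatives of $Q_2$ and $Q_4$. An exchange has the same effect on the law as negating $a^0_j$ or $b^0_j$. So $D$ is drawn from a mixture of homogeneous smooth inputs.

In block $j$ of $D_0$, put $X_j=\hat p(Q_3)-\hat p(Q_1)$ and $Y_j=\hat n(Q_2)-\hat n(Q_4)$. Fix $D_0$. A comparison between a positive and a negative can depend on both $a$ and $b$ only if they lie in $Q_1\cup Q_3$ and $Q_2\cup Q_4$ of the same block. After the exchanges, the positive mass of $Q_3$ is a constant plus $a_jX_j/2$, and the negative mass of $Q_2$ is a constant plus $b_jY_j/2$. So the empirical metrics of $D$ satisfy
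\begin{equation}\label{eq:emp}
\hat p(s>z_j)=\text{const}_j+\tfrac12X_ja_j,\qquad\AUC(\hat p,\hat n)=u(a)+v(b)+\tfrac14\sum_jX_jY_ja_jb_j ,
\end{equation}
where the constants and the functions $u,v$ depend on $D_0$.

Let $\lambda=d^{-2}+1/\sqrt{dM}$. Given $a^0$, $X_j$ is an average of $P$ i.i.d.\ variables in $\{0,\pm1\}$ with mean $\pm2\gamma$ and second moment $1/(2d)$. Thus
\[
\E X_j^2=4\gamma^2(1-\tfrac1P)+\tfrac1{2dP}=\Theta(\lambda^2),\qquad \E X_j^4=O\big(\gamma^4+\tfrac1{(dP)^2}+\tfrac1{dP^3}\big)=O(\lambda^4).
\]
By the Paley--Zygmund and Markov inequalities, $c_1\lambda\le|X_j|\le\lambda/c_1$ with probability at least $c_1$, for a constant $c_1>0$. The same holds for $Y_j$, independently. Call block $j$ \emph{good} if both events occur. The expected fraction of good blocks is at least $c_1^2$. So the event $\mathcal G$ that at least $c_1^2d/2$ blocks are good has probability at least $c_1^2/2$.

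\section{Proofs of the results}\label{app:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\Sigma_a$ be the covariance of $a$ given $T$, with orthonormal eigenvectors $e_j$ and eigenvalues $\mu_j$. Given $T$, the variables $\langle a,e_j\rangle$ and $\langle Z,e_j\rangle$ have standard deviations $\sqrt{\mu_j}$ and $1$. Hence
\[
\sum_j(1-\sqrt{\mu_j})^2\le\E\big[\|a-Z\|^2\mid T\big].
\]
The number $k_a$ of eigenvalues below $1/4$ therefore has $\E k_a\le d/4$.

(i) We may clip $\hat a_j$ to $[-R,R]$. Then $2R\sum_j\E|\hat a_j-a_j|\ge\E\|\hat a-a\|^2\ge\E\tr\Sigma_a\ge3d/16$.

(ii) Define $\Sigma_b$ and $k_b$ in the same way, and let $W=\operatorname{diag}(w_j)$. Given $T$, draw independent copies $a',b'$ of $a,b$, and put
\[
V=U(a,b)-U(a',b)-U(a,b')+U(a',b')=\langle a-a',W(b-b')\rangle .
\]
Each of the four pairs has the same joint law with $T$. So $\E|V|\le4\E|\hat U-U|$ and $\|V\|_4\le4\|\langle a,Wb\rangle\|_4$. By sign symmetry and Khintchine's inequality, $\|V\|_4=O(\kappa wR^2\sqrt d)$.

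Let $\Pi_a,\Pi_b$ project onto the eigenspaces with eigenvalue at least $1/4$. The vectors $x$ with $\Pi_bx=x$ and $\Pi_aWx=Wx$ form a space of dimension at least $d-k_a-k_b$. On this space $\|\Pi_aW\Pi_bx\|\ge w\|x\|$. Therefore
\[
\E V^2=4\,\E\tr(\Sigma_aW\Sigma_bW)\ge\tfrac14\E\|\Pi_aW\Pi_b\|_F^2\ge w^2d/8 .
\]
H\"older's inequality gives $\E|V|\ge\|V\|_2^3/\|V\|_4^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneup}]
A dyadic interval $I$ of level $j<h$ has $2^{h-j}$ points. Let $H_I(p)$ be the mass of its right half minus that of its left half. By the Haar expansion, $p(s>t)$ is a known constant plus a combination of the $h$ coefficients $H_I(p)$ with $t\in I$, with known weights in $[0,\frac12]$.

At most $k=2/\phi\le2B$ intervals of each level contain a spike. Every other interval has $|H_I(p)|\le\ell4^{-j}$. Also $H_I(\hat p)$ has mean $H_I(p)$ and variance at most $p(I)/P$. So the norm $\sigma_j$ of the empirical coefficients of the spike-free intervals of level $j$ satisfies
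\begin{equation}\label{eq:sig}
\E\sigma_j\le\ell\,8^{-j/2}+P^{-1/2}.
\end{equation}
Let $J=\log_2B$. Aggregate the levels $j<J$ exactly. For each other level use a CountSketch with $W=32B$ and $\rho=O(\Lambda)$. By \eqref{eq:cs} with $x=4$ and a union bound, with probability $1-M^{-3}$ every coefficient of every level $j\ge J$ is estimated within $\sigma_j/\sqrt B$. Summing \eqref{eq:sig} over $j\ge J$ bounds the expected maximum error by $O(B^{-2}+h/\sqrt{BM})$. The negatives are treated identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onelow}]
Choose $d=\Theta(B)$ so large that $c_1^2d/2\ge4096B$ and $d\ge\ell$. This is admissible when $c$ is small. Use the flipped sample and an independent uniform block $j$. Condition on the public coins, on $D_0\in\mathcal G$, and on the signs of the blocks that are not good.

For (a), query the threshold $z_j$ and let $T$ be the list of sums. For (b), replace the negative class by a point mass at $z_j$, and let $T$ be the sum of the positives' messages. This input is well-behaved, and its AUC is $\hat p(s>z_j)$. Because there is one round, $T$ does not depend on $j$.

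In both cases the output is a function of $T$, $j$ and independent coins. By \eqref{eq:short}, $T$ hides the good coordinates of $a$. By \eqref{eq:emp}, an output with error $e$ for a good block $j$ estimates $a_j$ within $2e/(c_1\lambda)$. Lemma~\ref{lem:hide}(i) gives average error $\Omega(\lambda)$ over $j$. Finally, $\mathcal G$ has constant probability and $\lambda=\Theta(B^{-2}+1/\sqrt{BM})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twoup}]
\emph{Buckets.} For (b), the first round obtains $\tilde p,\tilde n$ from Fact~\ref{fact:cm}. Call $s$ a \emph{candidate} if $\tilde p(s)+\tilde n(s)\ge1/(4B_0)$. There are at most $8B_0$ candidates, and each becomes a bucket. Cut the remaining scores greedily into intervals with at most $2^h/B$ points and $(\tilde p+\tilde n)$-mass at most $1/B_0$. This gives $O(B)$ buckets. Those with two or more points have empirical mass at most $2/B_0$ in each class.

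We claim that in such a bucket, for all $f\ne0$,
\begin{equation}\label{eq:coef}
|\hat p_{I,f}|,\ |\hat n_{I,f}|\le O\big(B^{-2}/\|f\|\big)+\beta,\qquad\text{where }\beta=\tO\big(1/\sqrt{B_0M}\big).
\end{equation}
Let $c_2$ be a small constant. If $B_0>c_2M/\Lambda$, the claim follows from $|\hat p_{I,f}|\le2/B_0$. Otherwise \eqref{eq:conc} with $f=0$ gives $|\hat p(I)-p(I)|\le p(I)/4+1/(4B_0)$ for all intervals, and likewise for $n$. Every spike then has empirical mass at least $1/(2B_0)$ in some class, and so is a candidate. Thus our bucket has no spike, and $p(I)=O(1/B_0)$. Summation by parts gives
\[
|(1-\omega^f)p_{I,f}|=\Big|\sum_x\big(p(x)-p(x-1\bmod m)\big)\omega^{fx}\Big|\le2m\ell4^{-h}.
\]
Since $|1-\omega^f|\ge4\|f\|/m$ and $m\le2^h/B$, we get $|p_{I,f}|=O(B^{-2}/\|f\|)$. Now \eqref{eq:conc} gives \eqref{eq:coef}.

For (a), skip the first round and use $B$ equal buckets. Smoothness gives $p(I),n(I)\le(1+\ell)/B$, so the same argument proves \eqref{eq:coef} with $B_0=B$.

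\emph{Variance.} We have $|c_f|\le1/(4\|f\|)$, and the weights defining $\pi_f$ sum to $O(1)$. So $|c_f|^2/\pi_f=O(\min\{1,h/\|f\|\})$. Given the data and the buckets, \eqref{eq:est} is unbiased and has variance at most
\[
\sum_I\sum_{f\ne0}\frac{|c_f|^2}{\pi_f}|\hat p_{I,f}|^2|\hat n_{I,f}|^2=O(B)\cdot O\big(B^{-8}+h^2\beta^4\big).
\]
Its square root is the claimed error.

\emph{Rounding.} Each normalized sum in bucket $I$ has modulus at most $\hat p(I)$ or $\hat n(I)$, and $|c_f|/\pi_f=O(h)$. If each of these sums moves by at most $\nu$, the second sum in \eqref{eq:est} moves by
\begin{equation}\label{eq:pert}
O\big(h(\nu+B\nu^2)\big).
\end{equation}
Clients may therefore round their entries to multiples of $M^{-2}$, and $O(\log M)$ bits per counter suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twolow}]
Use the flipped sample, with the same $d$ and conditioning as in the proof of Theorem~\ref{thm:onelow}. Let $T$ list the sums of the two classes separately in every round. It takes at most $2^{2B}$ values, so by \eqref{eq:short} it hides the good coordinates of both $a$ and $b$. The probability of each value of $T$ is a function of $a$ times a function of $b$, so $a$ and $b$ are independent given $T$. On good blocks the weights in \eqref{eq:emp} have magnitude between $c_1^2\lambda^2/4$ and $\lambda^2/(4c_1^2)$. Lemma~\ref{lem:hide}(ii) gives error $\Omega(\lambda^2\sqrt d)=\Omega(B^{-7/2}+1/(M\sqrt B))$.
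\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
In the protocol of Theorem~\ref{thm:twoup}, also aggregate counts for a binary tree over the buckets. In every round of either protocol, whatever the data and the earlier sums, a client's vector has $\ell_1$ norm $\tO(1)$. So discrete Laplace noise of scale $\tO(1/\epsilon)$ on the grid of each counter gives $\epsilon$-differential privacy. Modular reduction is post-processing.

Normalize by the noisy values of $P$ and $N$, clipped to $[M/4,M]$. With probability $1-M^{-3}$, every normalized counter moves by at most $\nu=\tO(1/(\epsilon M))$. So do minima and medians of counters, and tail estimates move by $O(h\nu)$. This settles Theorem~\ref{thm:oneup}.

For Theorem~\ref{thm:twoup}, use Fact~\ref{fact:cm} with $2B_0$ in place of $B_0$. Since $B_0\le\epsilon M/\Lambda^C$, the first round still has accuracy $1/(16B_0)$. The first sum in \eqref{eq:est} is the AUC of the bucket indices. The tree and \eqref{eq:lip} estimate it within $\tO(\nu)$. By \eqref{eq:pert}, the second sum also moves by $\tO(\nu)$.

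For the last statement, take $B=\Theta(M)$ in one round and $B_0=B=\Theta(M^{2/7})$ in two. The lower bounds are Theorems~\ref{thm:onelow}(b) and~\ref{thm:twolow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Place the pairs at the leaves of a complete $K$-ary tree of height $L$. By the \emph{normalized sum} of $m$ vectors we mean their sum divided by $\sqrt m$. For a node $v$, let $S_v$ be the sum of the $\psi_i$ below it, and $\theta_v$ the normalized sum of the $\xi_i$ below it. Let $\bar H_t$ be the average entropy of $S_v$ over nodes of height $t$. These averages lie in $[0,\ln|G|]$, so some $t\ge1$ has $\bar H_t-\bar H_{t-1}\le\ln|G|/L$.

For $v$ of height $t$, let $u$ be its child with the largest $H(S_u)$. Let $\theta'_v$ be the normalized sum of the $\xi_i$ below the other children. Given all pairs below those children, $S_v$ is a translate of $S_u$. Hence
\[
I(\theta_v';S_v)\le H(S_v)-H(S_u),
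\]
and the average of the right side over $v$ is at most $\ln|G|/L$.

Apply Fact~\ref{fact:tr}(b) to $\theta'_v$ given each value of $S_v$. This gives a standard Gaussian $Z_v$, independent of $S_v$, with $\E\|\theta_v'-Z_v\|^2\le2I(\theta'_v;S_v)$. Also $\E\|\theta_v-\theta'_v\|^2=2d(1-\sqrt{1-1/K})\le2d/K$. So $\E\|\theta_v-Z_v\|^2\le4I(\theta'_v;S_v)+4d/K$.

Make these couplings independently, and let $Z$ be the normalized sum of the $Z_v$. It is standard Gaussian and independent of all the $S_v$ jointly, hence of $S$. The differences $\theta_v-Z_v$ are independent and centered. So, as in \citet{Tanaka}, $\E\|\theta-Z\|^2$ is the average of $\E\|\theta_v-Z_v\|^2$.
\end{proof}

Gaussian coefficients are unbounded, so the proof of Theorem~\ref{thm:bits} must condition on an event of exponentially small probability to get a smooth input. The next lemma lets the coupling survive this.

\begin{lemma}\label{lem:exp}
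Fix $\eta>0$. Let $\Delta$ be the normalized sum of $m\ge d^{5/4}$ independent vectors $\Delta_v\in\mathbb R^d$. Suppose each is a difference of two (possibly dependent) standard Gaussian vectors, with $\E\|\Delta_v\|^2\le\eta d$. Then $\E\exp(\|\Delta\|^2/32)\le e^{\eta d}$ for all large $d$.
\end{lemma}
\begin{proof}
The covariance $\Sigma$ of $\Delta$ has trace at most $\eta d$ and eigenvalues at most $4$. Put $F(g)=\E\exp(\langle g,\Delta\rangle/4)$. The quantity to be bounded is $\E F(g)$ for a standard Gaussian $g$.

By Cauchy--Schwarz on each factor, $F(g)\le e^{\|g\|^2/8}$. So the region $\|g\|^2>4d$ contributes at most $e^{-d/2}\E e^{\|g\|^2/4}=(2/e)^{d/2}\le1$. In the other region, apply $\E e^X\le1+\frac12\E X^2+\frac16\E|X|^3e^{|X|}$ to each centered variable $X=\langle g,\Delta_v\rangle/(4\sqrt m)$. This gives
\[
\ln F(g)\le g^\top\Sigma g/32+O(d^{3/2}/\sqrt m)=g^\top\Sigma g/32+o(d).
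\]
Finally, $\E\exp(g^\top\Sigma g/32)=\det(I-\Sigma/16)^{-1/2}\le e^{\eta d/16}$. The total is at most $1+e^{\eta d/16+o(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Here $\Lambda=O(\log\frac1\alpha)$ and $\tO(M^{-1/2})=o(\alpha)$. By \eqref{eq:conc} and \eqref{eq:lip}, the empirical and population values of the AUC differ by $o(\alpha)$ in expectation.

\para{Upper bounds.} For (b), apply Theorem~\ref{thm:twoup} with $B=\Theta(\alpha^{-2/7})$ and $B_0=\lceil1/\phi\rceil$.

For (a), take $B=2^J=\Theta(\alpha^{-1/2})$ and refine the protocol of Theorem~\ref{thm:oneup}. Run Fact~\ref{fact:cm} in the same round with $B_0=\lceil1/\phi\rceil$. As in the proof of Theorem~\ref{thm:twoup}, this yields $O(1)$ candidates that include all spikes. Keep the levels $j<J$ exact. At level $j\ge J$ use nine rows of width $W_j=\lceil B2^{J-j}+\sqrt B\rceil$. In total there are $O(B)$ counters of $O(\log\frac1\alpha)$ bits.

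At levels $j\ge J$, query only the intervals that contain a candidate, and clip the estimates to $[-1,1]$. Set the other coefficients to zero, which changes the population tail masses by at most $\sum_{j\ge J}\ell4^{-j}=O(B^{-2})$. Integrating \eqref{eq:cs} with $\rho=5$ and using \eqref{eq:sig}, each queried coefficient has expected error
\[
O\big(\E\sigma_j/\sqrt{W_j}+W_j^{-5}\big)=O\big(B^{-2}2^{J-j}+M^{-1/2}+B^{-5/2}\big).
\]
There are $O(1)$ queries per level, and each empirical coefficient is within $\tO(M^{-1/2})$ of its mean. The total error is $O(B^{-2})+o(\alpha)$.

\para{Lower bounds: the input.} Put $\eta=(32r+8)^{-2}$, $K=8/\eta$ and $L=\lfloor\log_K(d)/(4r)\rfloor$. Here $d=O(\alpha^{-1/2})$ is a large power of two, chosen at the end. Suppose the protocol has cost at most $\eta dL/8$, and fix its public coins.

Take a forest of $\lceil d^{5/4}\rceil$ complete $K$-ary trees of height $rL$. It has $m\le2d^{3/2}$ leaves. Give each leaf $i$ an independent standard Gaussian vector $\xi_i\in\mathbb R^d$ and $\lfloor P/m\rfloor$ positive clients. These clients are a fraction $\tau\ge1/2$ of the positives. The leftover positives have uniform scores and are attached to the first leaf. For a constant $R\ge1$, the clients given to leaf $i$ draw from $p_{\sqrt m\,\xi_i/(\tau R)}$ if $\|\xi_i\|_\infty\le d^{1/8}$, and from the uniform distribution otherwise. The coefficients used are $O(d^{7/8})$, so these are distributions.

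Let $\theta$ be the normalized sum of the $\xi_i$. Let $\mathcal E_+$ be the event that $\|\theta\|_\infty\le R$ and $\|\xi_i\|_\infty\le d^{1/8}$ for all $i$. On this event the average positive distribution is $p_{\theta/R}$, which is smooth. Build an independent forest for the negatives in the same way, giving $\theta^-$, $n_{\theta^-/R}$ and $\mathcal E_-$. Put $\mathcal E=\mathcal E_+\cap\mathcal E_-$. This event factors over the $d$ coordinates, so $\Pr[\mathcal E]\ge e^{-\eta d}$ if $R$ is a large enough constant. The hard input is drawn conditionally on $\mathcal E$.

\para{The coupling.} Let $T_t$ list the round-$t$ sums of all subtrees of height $tL$ in both forests. Then $T=(T_1,\dots,T_r)$ determines the server's view. We first work without conditioning on $\mathcal E$. The \emph{state} of a subtree consists of its vectors, scores, private coins and the auxiliary variables introduced below. We maintain the following invariant: given $T_1,\dots,T_t$, the subtrees of height $tL$ have independent states, and each carries a standard Gaussian vector. For $t=0$ these vectors are the $\xi_i$.

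Given $T_1,\dots,T_{t-1}$, apply Lemma~\ref{lem:sum} independently inside each subtree $v$ of height $tL$. The pairs are the vectors and round-$t$ sums of its $K^L$ subtrees of height $(t-1)L$. We obtain a standard Gaussian $Z_v$ that is independent of the round-$t$ sum of $v$. Its expected squared distance from the normalized sum of those vectors is at most $4\ln|G_t|/L+4d/K\le\eta d$. Revealing $T_t$ conditions each subtree only on its own sum, so the invariant holds for $t$.

Let $Z^{(t)}$ be the normalized sum of the vectors at height $tL$ in the positive forest. Then $Z^{(0)}=\theta$, and $Z^{(r)}$ is standard Gaussian given $T$. Lemma~\ref{lem:exp}, applied given $T_1,\dots,T_{t-1}$, shows that $\E\exp(\|Z^{(t-1)}-Z^{(t)}\|^2/32)\le e^{\eta d}$.

Now condition on $\mathcal E$. By Jensen's inequality,
\[
\E\big[\|Z^{(t-1)}-Z^{(t)}\|^2\mid\mathcal E\big]\le32\ln\big(e^{\eta d}/\Pr[\mathcal E]\big)\le64\eta d .
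\]
The conditioned law of $(T,Z^{(r)})$ has divergence at most $\eta d$ from the unconditioned law. By the chain rule and Fact~\ref{fact:tr}(b), under the conditioned law there is a standard Gaussian $Z$, independent of $T$, with $\E\|Z^{(r)}-Z\|^2\le2\eta d$. The triangle inequality gives $\E\|\theta-Z\|^2\le(8r+2)^2\eta d=d/16$. So $T$ hides $\theta$, and by symmetry it hides $\theta^-$.

\para{Conclusion.} Since $\mathcal E$ is a product event, $\theta$ and $\theta^-$ remain independent given $T$. They lie in $[-R,R]^d$, and their joint law is sign symmetric. By \eqref{eq:pop} and Lemma~\ref{lem:hide}(ii), the error for the population AUC is $\Omega(\gamma^2\sqrt d)=\Omega(d^{-7/2})$. This exceeds $2\alpha$ when $d$ is a small enough multiple of $\alpha^{-2/7}$. Error $\alpha$ therefore requires cost above $\eta dL/8=\Omega(\alpha^{-2/7}\log\frac1\alpha)$. Smooth inputs are well-behaved, so this proves (b).

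For (a), use only the positive forest, with $r=1$, and put all negatives at $z_j$ for a uniform block $j$. The positives' messages do not depend on $j$, and $T$ hides $\theta$ as before. By \eqref{eq:pop} and Lemma~\ref{lem:hide}(i), the error for the population AUC is $\Omega(\gamma)=\Omega(d^{-2})$. Taking $d$ to be a small enough multiple of $\alpha^{-1/2}$ completes the proof.
\end{proof}
\end{document}
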